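# Asynchronous Sensitivity-Based Distributed NMPC for Arbitrary Horizons and Network Sizes without a Common Sampling Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous sensitivity-based distributed model predictive control is known to be stabilizing if the horizon is short, all agents sample simultaneously, and enough iterations are run per sample. This paper removes all three requirements by adding a virtual input and a proximal term to the local problems and relaxing the iterates on local clocks. The exchanged data are unchanged. Exponential stability is proved for every horizon and coupling strength for which the centralized controller is regular and stabilizing. If the information in the network is sufficiently recent, one iteration per measurement suffices and every agent may sample at its own times. For uniformly stabilizable networks of subexponential growth with positive definite costs, the tuning, admissible delay, decay rate and per-agent region of attraction are independent of the horizon and of the number of agents.

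## 1 Introduction

In cooperative distributed model predictive control (DMPC), a network of agents approximates the solution of a centralized optimal control problem (OCP) by finitely many iterations of a distributed algorithm. For nonlinear systems and synchronous iterations, stability has been shown for ADMM (Bestler and Graichen, 2019), decentralized real-time iterations (Stomberg et al., 2025), and sensitivity-based distributed programming (SBDP) (Pierer von Esch et al., 2024), which builds on Scheu and Marquardt (2011). SBDP needs weak coupling or a short horizon to converge. The variant SBDP+ (Pierer von Esch et al., 2025) lifts this restriction for finite-dimensional programs and synchronous execution.

The closest result is Theorem 2 of Pierer von Esch et al. (2026), cited below as [PVG]. It gives local exponential stability when asynchronous SBDP (a-SBDP) is run sufficiently long in each MPC step. It rests on a contraction that is available only for horizons $T<\bar T$, although nominal stability often requires a long horizon. Moreover, the MPC steps remain synchronized, and the constants are not controlled as the number $M$ of agents grows.

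This paper modifies a-SBDP and strengthens that theorem in three respects.

1. **No horizon bound.** Stability holds for any horizon and coupling strength, with nonconvex OCPs and active input constraints allowed (Theorem 2). Near an interior equilibrium, the remaining assumptions of [PVG] on the OCP suffice (Proposition 1).
2. **No common sampling.** Each agent may measure, iterate once and actuate at its own times. The region of attraction then contains the whole set on which the centralized controller is assumed to be regular and exponentially stabilizing (Theorem 2 ii).
3. **No dependence on $T$ or $M$.** All constants, measured in the block-maximum norm, are uniform over a natural class of networks (Proposition 2).

Some modification of the algorithm is needed. Proposition 3 gives a system for which, at every horizon, either the centralized MPC is not stabilizing or SBDP diverges.

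Several tools are borrowed. The local problems follow the proximal method of multipliers (Rockafellar, 1976); see Hours and Jones (2016) and Subramanyam et al. (2021) for distributed nonconvex versions. Virtual inputs appear in Mao et al. (2016). Damping against delays is classical (Bertsekas and Tsitsiklis, 1989), as is the linearization argument in Lemma 1 (Robinson, 1980). Uniform coercivity and controllability are the hypotheses used for decay of sensitivity (Shin et al., 2022, 2023), and the exponential weights go back to Combes and Thomas (1973). Optimizer and plant are treated as coupled systems as in Liao-McPherson et al. (2020) and Zanelli et al. (2021). The main new step is the energy estimate of Lemma 2, which replaces the short-horizon contraction.

Section 2 states the problem, Section 3 develops the algorithm, and Section 4 proves stability. Section 5 verifies the assumptions and gives the example. Section 6 concludes.

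*Notation:* The Euclidean and spectral norms are $|\cdot|$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refer to $L^2(0,T)$. A dot denotes the derivative in the prediction time $\tau$. We set
$$\|g\|_H^2=|g(0)|^2+\|g\|^2+\|\dot g\|^2,\qquad \|g\|_U=\|g\|+\|g\|_\infty ,$$
so that $\|g\|_\infty\le\|g\|_H$ for every $T$. For stacked quantities, $|\xi|_b=\max_i|\xi_i|$ and $\|p\|_b=\max_i\|p_i\|_H$. Finally, $\mathcal B_r=\{\xi:|\xi|_b\le r\}$.

## 2 Problem statement

The agents $\mathcal V=\{1,\dots,M\}$ are the vertices of a connected undirected graph with neighborhoods $\mathcal N_i$ and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. As in [PVG], dynamics and costs are twice continuously differentiable and neighbor-affine:
$$f_i=f_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),\qquad l_i=l_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j).$$
Let $f=[f_i]_{i\in\mathcal V}$ with $f(0,0)=0$, $l=\sum_il_i$ and $L=\sum_iL_i(x_i)$. Let $\mathbb U=\prod_i\mathbb U_i$ with compact convex factors. The centralized OCP is
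$$\min_u\ L(x(T))+\int_0^Tl(x,u)\,d\tau\quad\text{s.t.}\quad \dot x=f(x,u),\quad x(0)=\xi,\quad u(\tau)\in\mathbb U, \tag{1}$$
with Hamiltonian $\mathcal H=l+\lambda^\top f$. The plant obeys $d\xi/dt=f(\xi,u^{\rm a})$, where $u^{\rm a}$ is the applied input.

**Assumption 1.** There are $K,\varrho\ge1$, a modulus of continuity $\varpi$, and a set $\mathbb X_0\ni0$ such that:

i) All degrees are at most $K$, and $|u_i|\le\varrho$ on $\mathbb U_i$. For arguments of norm at most $\varrho+1$, the first and second derivatives of all $f_{ij},l_{ij},L_i$ are bounded by $K$, and the second derivatives have modulus $\varpi$.

ii) For each $\xi\in\mathbb X_0$, OCP (1) has a local minimizer $(x^*,u^*)(\cdot;\xi)$ with continuous input and adjoint $\lambda^*$, where $|x_i^*|,|\lambda_i^*|\le\varrho$ and $u^*(\cdot;0)=0$. With $p^*:=(x^*,\lambda^*,\lambda^*)$,
$$\|p^*(\xi)-p^*(\xi')\|_b+\max_i\|u_i^*(\cdot;\xi)-u_i^*(\cdot;\xi')\|_U\le K|\xi-\xi'|_b,\qquad \xi,\xi'\in\mathbb X_0. \tag{2}$$

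Centralized MPC with period $\Delta t\in(0,T]$ applies $u^{\rm a}(t_k+\tau)=u^*(\tau;\xi(t_k))$ for $\tau\in[0,\Delta t)$, where $t_k=k\Delta t$. By $\Delta t=0$ we mean the feedback $u^{\rm a}=u^*(0;\xi)$. The resulting trajectory is denoted by $\xi^\circ(t;\xi_0)$.

Apart from its degree, the graph enters the analysis only through
$$\Sigma(\kappa)=\max_j\sum_ie^{-2\kappa\operatorname{dist}(i,j)},\qquad\kappa>0. \tag{3}$$
Always $\Sigma(\kappa)\le M$. For chains, grids and other families whose balls grow uniformly subexponentially, $\Sigma(\kappa)$ is bounded independently of $M$.

## 3 Asynchronous sensitivity-based DMPC with virtual inputs

### 3.1 Algorithm and DMPC control laws

Agent $i$ stores trajectories $p_i=(x_i,\lambda_i,\mu_i)\in H^1(0,T)$. The additional multiplier $\mu_i$ is never transmitted. Let
$$g_{ji}=\nabla_{x_i}l_{ji}(x_j,x_i)+\partial_{x_i}f_{ji}(x_j,x_i)^\top\lambda_j$$
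be the SBDP sensitivity. Given an initial state $\zeta_i$ and parameters $c,\gamma>0$, the local OCP is
$$\begin{aligned}\min_{\hat u_i,\hat v_i}\ &L_i(\hat x_i(T))+\int_0^T\Big(l_i(\hat x_i,\hat u_i,[x_j]_{j\in\mathcal N_i})+\sum_{j\in\mathcal N_i}g_{ji}^\top(\hat x_i-x_i)\\&\hspace{8em}+\frac\gamma2|\hat x_i-x_i|^2-\mu_i^\top\hat v_i+\frac{c+1}2|\hat v_i|^2\Big)d\tau\\ \text{s.t. }&\dot{\hat x}_i=f_i(\hat x_i,\hat u_i,[x_j]_{j\in\mathcal N_i})+\hat v_i,\quad\hat x_i(0)=\zeta_i,\quad\hat u_i(\tau)\in\mathbb U_i .\end{aligned}\tag{4}$$
Setting $\gamma=0$ and fixing the virtual input $\hat v_i=0$ recovers the local OCP of [PVG].

If $\hat\lambda_i$ is the adjoint of (4), then $\hat v_i=(\mu_i-\hat\lambda_i)/(c+1)$. We put $\hat\mu_i=\mu_i-\hat v_i$ and write
$$\hat p_i=(\hat x_i,\hat\lambda_i,\hat\mu_i)=\Phi_i\big((p_j)_{j\in\bar{\mathcal N}_i};\zeta_i\big).$$
The stored iterate approaches the most recently completed solution $\hat p_i(t)$ with a time constant $\theta>0$:
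$$\theta\,\frac{dp_i}{dt}=\sigma_i(t)\big(\hat p_i(t)-p_i(t)\big).\tag{5}$$
Here $\sigma_i$ is the rate of the agent's own clock, and clock offsets play no role. Since $\hat p_i(t)$ is piecewise constant, (5) is evaluated on demand as a convex combination with weight $e^{-(\text{elapsed local time})/\theta}$.

**Algorithm 1** (agent $i$).

0. Set $p_i=\hat p_i=p_i^0$ and share $(x_i^0,\lambda_i^0)$ with the neighbors.
1. Read $\zeta_i$, the current $p_i$, and the newest available $(x_j,\lambda_j)$, $j\in\mathcal N_i$.
2. Solve (4) and replace $(\hat p_i,\hat u_i)$ by the result.
3. Broadcast the components $(x_i,\lambda_i)$ of the current $p_i$ and return to line 1.

We study two control laws.

**(S) Common sampling, as in [PVG].** At each $t_k$, Algorithm 1 is run with $\zeta=\xi(t_k)$ for a duration $\bar q\theta$, starting from the final $p$ of the previous run. The last inputs $\hat u_i(\tau)$, $\tau\in[0,\Delta t)$, are applied. As in [PVG], the plant does not move during the run.

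**(A) Asynchronous sampling.** Algorithm 1 runs permanently while the plant moves, and $\zeta_i$ is a new measurement in each iteration. Agent $i$ holds the input $\hat u_i(0)$ until its next solution is complete. Before its first solution it applies $0$.

### 3.2 Characterization of the asynchronous process

Let a run start at $t=0$ and set $p(t)=p^0$ for $t\le0$. Only finitely many iterations occur in bounded time.

**Assumption 2.** There are $h>0$ and $\chi\in(0,1)$ such that:

i) Every agent completes a first solution by time $h$. The solution held at time $t$ is $\hat p_i(t)=\Phi_i((p_j(t_{ij}))_{j\in\bar{\mathcal N}_i};\zeta_i)$ for some $t_{ij}\in[t-h,t]$, and $\zeta_i$ was read in $[t-h,t]$.

ii) $h\le\chi\theta$ and $|\sigma_i(t)-1|\le\chi$.

The age bound $h$ covers computation times, latencies and lost or reordered packets. It corresponds to the sum of the update window and the delay bound in [PVG].

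### 3.3 Algorithmic analysis

Along the centralized solution for $\xi\in\mathbb X_0$, let
$$A=\partial_xf,\quad B=\partial_uf,\quad Q=\nabla^2_{xx}\mathcal H,\quad S=\nabla^2_{xu}\mathcal H,\quad R=\nabla^2_{uu}\mathcal H,\quad P=\nabla^2L(x^*(T)).$$
For $w=(x,u)\in H^1\times L^2$, put $\|w\|_W^2=\|x\|_H^2+\|u\|^2$, $Ew=\dot x-Ax-Bu$, and
$$\mathcal Q(w,w')=x(T)^\top Px'(T)+\langle Qx+Su,x'\rangle+\langle S^\top x+Ru,u'\rangle .$$

**Assumption 3.** There is $\delta\in(0,1]$ such that, for all $\xi\in\mathbb X_0$:

i) $R(\tau)\succeq\delta I$, and $\mathcal Q(w,w)\ge\delta\|w\|_W^2$ whenever $x(0)=0$ and $Ew=0$.

ii) For each $y\in L^2$ there is $w$ with $x(0)=0$, $Ew=y$ and $\|w\|_W\le K\|y\|$, such that $u_i(\tau)=0$ unless $(i,\tau)$ is *free*. Here $(i,\tau)$ is free if $\mathbb U_i$ contains the ball of radius $\delta$ around $u_i^*(\tau)$.

Part i) is the usual coercivity condition for (1). Part ii) is no restriction for a fixed problem, since one may take $u=0$ and enlarge $K$. It only records a constant.

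The matrices $B,S,R,P$ are block diagonal. Split $A=A_d+A_o$ and $Q=Q_d+Q_o$, where $A_d$ and $Q_d$ are block diagonal with blocks $\partial_{x_i}f_i$ and $\nabla^2_{x_ix_i}(l_i+\lambda_i^{*\top}f_i)$. All these matrices couple neighbors only. Their spectral norms are therefore bounded by some $\Lambda\ge1$ depending only on $K$ and $\varrho$.

Given $w$ with $x(0)=0$, use part ii) to write $w=w_0+w_1$ with $Ew_0=0$ and $\|w_1\|_W\le K\|Ew\|$. Part i) and Young's inequality yield
$$\mathcal Q(w,w)\ge\tfrac\delta2\|w\|_W^2-c_0\|Ew\|^2\tag{6}$$
with $c_0=c_0(K,\varrho,\delta)$. We fix
$$c\ge6c_0+16\Lambda^2/\delta+8,\qquad\gamma\ge\max\{12c\Lambda^2,\gamma_0\},\tag{7}$$
where $\gamma_0=\gamma_0(\Lambda,\delta)$ is determined in the proof of Lemma 1.

A constant is called *uniform* if it depends only on $K,\varrho,\delta,\varpi,c,\gamma$. From Theorem 1 on, it may also depend on an upper bound for $\Sigma(\kappa)$, with $\kappa$ from Lemma 3. The letter $C$ denotes uniform constants.

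Until the end of the proof of Lemma 3, the symbols $e=(x,\lambda,\mu)$, $\hat e=(\hat x,\hat\lambda,\hat\mu)$ and $\hat u$ denote *deviations* from $p^*(\xi)$ and $u^*(\cdot;\xi)$. Subtracting the optimality conditions of (1) from the stacked conditions of (4) gives
$$\begin{aligned}
\dot{\hat x}&=A_d\hat x+A_ox+B\hat u+\hat v+\eta_1,&\hat x(0)&=\zeta-\xi,\\
-\dot{\hat\lambda}&=Q_d\hat x+Q_ox+S\hat u+A_d^\top\hat\lambda+A_o^\top\lambda+\gamma(\hat x-x)+\eta_2,&\hat\lambda(T)&=P\hat x(T)+\eta_3,\\
0&=S^\top\hat x+R\hat u+B^\top\hat\lambda+\nu+\eta_4,\\
\hat\mu&=\mu-\hat v,\qquad\hat\lambda=\hat\mu-c\hat v .
\end{aligned}\tag{8}$$
Here $\nu_i-\nabla_{u_i}\mathcal H^*$ lies pointwise in the normal cone of $\mathbb U_i$ at $u_i^*+\hat u_i$, and $\eta$ collects the Taylor remainders. We use the norms
$$\|\eta\|=\|\eta_1\|+\|\eta_2\|+|\eta_3|+\|\eta_4\|,\qquad\|\eta\|_U=\|\eta\|+\|\eta_4\|_\infty,$$
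and $\|z\|_Z=\|x\|_H+\|u\|_U+\|\lambda\|_H$ for $z=(x,u,\lambda)$.

Block $i$ of $\eta$ is a function of $\hat z_i$ and $(e_j)_{j\in\bar{\mathcal N}_i}$ that vanishes at zero. Where these arguments have norm at most $s\le1$, it is Lipschitz with constant
$$\varepsilon(s)=C\big(s+\varpi(Cs)\big).\tag{9}$$
This holds pointwise in $\tau$ by Assumption 1, and hence in $\|\cdot\|_U$.

**Lemma 1.** *Let Assumptions 1 and 3 hold. There are uniform $r_0,r_1>0$ such that, if $|\zeta_i-\xi_i|\le r_1$ and $\|e_j\|_H\le r_1$ for $j\in\bar{\mathcal N}_i$, then (4) has exactly one stationary point with $\|\hat z_i\|_Z\le r_0$. It is a strict local minimizer. The deviations $(\hat e_i,\hat u_i)$ vanish for $e=0$, $\zeta_i=\xi_i$. In the norms $\|\cdot\|_H$ and $\|\cdot\|_U$, they are Lipschitz in $((e_j)_j,\zeta_i)$ with a uniform constant.*

*Proof.* Regard $e$ and $\eta$ as data, with $\eta_4$ continuous. After eliminating $\hat v$, block $i$ of (8) is the optimality system of an input-constrained linear-quadratic problem. Omitting the index $i$, its quadratic part is
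$$x(T)^\top Px(T)+\langle x,(Q_d+\gamma I)x\rangle+2\langle x,Su\rangle+\langle u,Ru\rangle+(c+1)\|\dot x-A_dx-Bu\|^2 .$$
We may take $x(0)=0$ after subtracting $e^{-\tau}(\zeta_i-\xi_i)$. Then $|x(T)|^2\le2\|x\|\|\dot x\|$, and the last term is at least
$$\frac{\delta}{16\Lambda^2}\|\dot x\|^2-\frac\delta4\big(\|x\|^2+\|u\|^2\big).$$
By Young's inequality, the form is uniformly coercive in $\|\cdot\|_W$ for all $\gamma\ge\gamma_0(\Lambda,\delta)$. The problem therefore has a unique solution, which is uniformly Lipschitz in the data with respect to $\|\cdot\|_W$.

The first and last lines of (8) transfer this property to $\hat v,\hat\lambda$ in $L^2$. The second line and $|\hat\lambda(0)|^2\le|\hat\lambda(T)|^2+2\|\hat\lambda\|\|\dot{\hat\lambda}\|$ transfer it to $\hat\lambda$ in $\|\cdot\|_H$, and thus to $\hat\mu=(c\mu+\hat\lambda)/(c+1)$. The third line is a pointwise variational inequality, strongly monotone with modulus $\delta$. Hence $\hat u$ is continuous in $\tau$ and Lipschitz in the data in $\|\cdot\|_\infty$.

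Now insert the actual remainders. Choose $r_0$ with $C\varepsilon(r_0)\le1/2$, and then $r_1$ small. By (9), we obtain a contraction of the ball $\|\hat z_i\|_Z\le r_0$ that is Lipschitz in the parameters. Banach's theorem gives existence, uniqueness and Lipschitz dependence. For small $r_0$ the second variation at the fixed point remains coercive, so the point is a strict local minimizer. ∎

As in [PVG], the local solver is taken to return this minimizer. After decreasing $r_1$, uniqueness and (2) show that it is the same for any two admissible references $\xi$ at distance at most $r_1$.

**Lemma 2.** *Let Assumptions 1 and 3 hold. For each $\xi\in\mathbb X_0$ there is a norm $N$, uniformly equivalent to $\|\cdot\|_H$, with the following property. Suppose the equations (8) hold with arbitrary $\eta$ and with $\hat x(0)=0$. In place of the normal-cone condition, suppose only that*
$$\nu_i(\tau)^\top\hat u_i(\tau)\ge0\ \text{ for all }(i,\tau),\qquad\nu_i(\tau)=0\ \text{ for free }(i,\tau).\tag{10}$$
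*Then $N(\hat e)\le\rho_1N(e)+C\|\eta\|$ with a uniform $\rho_1<1$.*

*Proof.* Put $v=(\mu-\lambda)/c$ and $\hat w=(\hat x,\hat u)$. Let $\Delta$ denote the hatted minus the unhatted value of a quantity. The first line of (8) reads
$$E\hat w=\hat v-A_o\Delta x+\eta_1.\tag{11}$$
For $w'=(x',u')$ with $x'(0)=0$, integration by parts and the next two lines give
$$\begin{aligned}\langle\hat\lambda,Ew'\rangle={}&\mathcal Q(\hat w,w')+\langle(\gamma I-Q_o)\Delta x-A_o^\top\Delta\lambda,x'\rangle+\langle\nu,u'\rangle\\&+\langle\eta_2,x'\rangle+\eta_3^\top x'(T)+\langle\eta_4,u'\rangle .\end{aligned}\tag{12}$$

*Energy balance.* Take $w'=\hat w$ and use (10) and (11):
$$\mathcal Q(\hat w,\hat w)+\gamma\langle\Delta x,\hat x\rangle-\langle\hat\lambda,\hat v\rangle+\Xi\le\Lambda\|\Delta x\|\|\hat x\|+\|\eta\|\big(\|\hat w\|_W+\|\hat\lambda\|\big),\tag{13}$$
where $\Xi=\langle\hat\lambda,A_o\Delta x\rangle-\langle\Delta\lambda,A_o\hat x\rangle$. From $\lambda=\mu-cv$, $\hat\lambda=\hat\mu-c\hat v$ and $\Delta\mu=-\hat v$ we obtain
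$$\begin{aligned}
\gamma\langle\Delta x,\hat x\rangle&=\tfrac\gamma2\Delta\|x\|^2+\tfrac\gamma2\|\Delta x\|^2,\\
-\langle\hat\lambda,\hat v\rangle&\ge\tfrac12\Delta\|\mu\|^2+\tfrac c4\Delta\|v\|^2+\tfrac{3c}4\|\hat v\|^2+\tfrac c4\|v\|^2,\\
\Xi&=\Delta\langle\mu+cv,A_ox\rangle+\langle\hat v,A_o(2\hat x-\Delta x)\rangle-c\langle v+\hat v,A_o\Delta x\rangle .
\end{aligned}$$
The exact differences add up to $\Delta\mathcal E$, where
$$\mathcal E(e)=\tfrac\gamma2\|x\|^2+\tfrac12\|\mu\|^2+\tfrac c4\|v\|^2+\langle\mu+cv,A_ox\rangle .$$
The last term has modulus at most $\frac14\|\mu\|^2+\frac c8\|v\|^2+3c\Lambda^2\|x\|^2$. By (7), $\sqrt{\mathcal E}$ is thus a norm uniformly equivalent to $\|\cdot\|$.

By (6) and (11),
$$\mathcal Q(\hat w,\hat w)\ge\tfrac\delta2\|\hat w\|_W^2-3c_0\big(\|\hat v\|^2+\Lambda^2\|\Delta x\|^2+\|\eta\|^2\big).$$
The remaining products satisfy
$$\begin{aligned}
\Lambda\|\hat x\|\big(\|\Delta x\|+2\|\hat v\|\big)&\le\tfrac\delta4\|\hat w\|_W^2+\tfrac{2\Lambda^2}\delta\|\Delta x\|^2+\tfrac{8\Lambda^2}\delta\|\hat v\|^2,\\
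\Lambda\|\hat v\|\|\Delta x\|&\le\|\hat v\|^2+\tfrac{\Lambda^2}4\|\Delta x\|^2,\\
c\Lambda\big(\|v\|+\|\hat v\|\big)\|\Delta x\|&\le\tfrac c8\big(\|v\|^2+\|\hat v\|^2\big)+4c\Lambda^2\|\Delta x\|^2 .
\end{aligned}$$
By (7), these estimates use up at most $\frac{5c}8\|\hat v\|^2$, $\frac c8\|v\|^2$ and $5c\Lambda^2\|\Delta x\|^2$. Hence (13) implies
$$\Delta\mathcal E+D^2\le C\|\eta\|\big(\|\eta\|+D+\|\hat\lambda\|\big),\qquad D^2:=\tfrac\delta4\|\hat w\|_W^2+\|\Delta x\|^2+\|v\|^2+\|\hat v\|^2.\tag{14}$$

*The dissipation controls the whole error.* In (12), take $w'$ from Assumption 3 ii) with $Ew'=\hat\lambda$. Then $\langle\nu,u'\rangle=0$ by (10). Since $\Delta\lambda=-\hat v-c\Delta v$, we get $\|\hat\lambda\|\le C(D+\|\eta\|)$. The identities $x=\hat x-\Delta x$, $\lambda=\hat\lambda-\Delta\lambda$ and $\mu=\lambda+cv$ give the same bound for $\|e\|$. Together with (14),
$$\mathcal E(\hat e)+\tfrac12D^2\le\mathcal E(e)+C\|\eta\|^2,\qquad\mathcal E(e)\le C\big(D^2+\|\eta\|^2\big).$$
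Consequently, for a uniform $\rho_0<1$,
$$\sqrt{\mathcal E(\hat e)}\le\rho_0\sqrt{\mathcal E(e)}+C\|\eta\|,\qquad D\le C\big(\sqrt{\mathcal E(e)}+\|\eta\|\big).$$

*Passage to $\|\cdot\|_H$.* The bound on $D$ controls $\|\hat x\|_H$, and the second line of (8) then controls $\|\hat\lambda\|_H$. Since $\hat\mu=(c\mu+\hat\lambda)/(c+1)$,
$$\|\hat e\|_H\le\tfrac c{c+1}\|e\|_H+C_1\big(\sqrt{\mathcal E(e)}+\|\eta\|\big).$$
The claim follows with $N=\sqrt{\mathcal E}+\frac{1-\rho_0}{2C_1}\|\cdot\|_H$ and $\rho_1=\max\{\frac{1+\rho_0}2,\frac c{c+1}\}$. ∎

The norm $N$ sums over all agents. To localize it, let $\omega^j$ multiply block $i$ by $e^{-\kappa\operatorname{dist}(i,j)}$, and set $N_\kappa(e)=\max_jN(\omega^je)$. Then
$$C^{-1}\|e\|_b\le N_\kappa(e)\le C\sqrt{\Sigma(\kappa)}\,\|e\|_b.\tag{15}$$

**Lemma 3.** *Let Assumptions 1 and 3 hold. There are uniform $\kappa,r_2>0$ and $\rho<1$ such that $\|p-p^*(\xi)\|_b\le r_2$ implies*
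$$N_\kappa\big(\Phi(p;\xi)-p^*(\xi)\big)\le\rho\,N_\kappa\big(p-p^*(\xi)\big).$$

*Proof.* Take $r_2\le r_1$ so small that $\|\hat u_i\|_\infty<\delta$ by Lemma 1. The vector $-\nabla_{u_i}\mathcal H^*$ is normal to $\mathbb U_i$ at $u_i^*$, so monotonicity of the normal cone gives $\nu_i^\top\hat u_i\ge0$. At free $(i,\tau)$ both inputs are interior, so $\nu_i(\tau)=0$. Thus (10) holds.

Multiply (8) by $\omega=\omega^j$ with $\kappa\le1$. This preserves (10), and $\omega$ commutes with all block diagonal matrices. Weights of neighbors differ by a factor of at most $e^\kappa$, so
$$|\omega G\omega^{-1}-G|\le C\kappa\qquad\text{for }G\in\{A_o,A_o^\top,Q_o\}.\tag{16}$$
By (9) and Lemma 1, block $i$ of $\eta$ has norm at most $C\varepsilon(Cr_2)\sum_{m\in\bar{\mathcal N}_i}\|e_m\|_H$. The weighted variables therefore satisfy (8) with a remainder of norm at most $C(\kappa+\varepsilon(Cr_2))\|\omega e\|_H$. Lemma 2 gives
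$$N(\omega\hat e)\le\big(\rho_1+C\kappa+C\varepsilon(Cr_2)\big)N(\omega e).$$
Choose $\kappa$ and $r_2$ small and maximize over $j$. ∎

For the asynchronous process, define $\epsilon(t;\xi)=\sup_{s\in[t-h,t]}\|p(s)-p^*(\xi)\|_b$.

**Theorem 1.** *Let Assumptions 1 and 3 hold. There are uniform $\chi,r_3,a,C_2>0$ such that the following holds under Assumption 2 with this $\chi$. Let $\xi\in\mathbb X_0$ and $\epsilon(s_0;\xi)\le r_3$ for some $s_0\ge0$. Suppose all initial states in use during $[s_0,s_1]$ satisfy $|\zeta_i-\xi_i|\le d\le r_3$. Then Algorithm 1 is well defined on this interval, and*
$$\epsilon(t;\xi)\le C_2\big(e^{-a(t-s_0)/\theta}\epsilon(s_0;\xi)+d\big),\qquad t\in[s_0,s_1].\tag{17}$$
*The same bound holds for $\|\hat u_i-u_i^*(\cdot;\xi)\|_\infty$, for every solution held at time $t$.*

*Proof.* Shift and rescale time so that $s_0=0$ and $\theta=1$, whence $h\le\chi<1$. Let $e(t)=p(t)-p^*(\xi)$. As long as $\epsilon(t;\xi)\le r_2$, Lemma 1 gives
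$$\|de/dt\|_b\le C\big(\epsilon(t;\xi)+d\big).\tag{18}$$
Gronwall's lemma yields $\epsilon(t;\xi)\le C(\epsilon(0;\xi)+d)$ on $[0,h]$.

For $t\ge h$, write (5) as
$$de/dt=-e+\big[\Phi(p(t);\xi)-p^*(\xi)\big]+\psi(t),$$
where $\psi$ collects the effects of delays, clock rates and $\zeta\ne\xi$. Lemma 1 and (18), integrated over $[t-h,t]$, give
$$\|\psi(t)\|_b\le C\Big(\chi\sup_{[t-2h,t]}\|e\|_b+d\Big).$$
Put $n(t)=N_\kappa(e(t))$ and $\rho'=(1+\rho)/2$. For a uniformly small $\chi$, variation of constants, Lemma 3 and (15) imply
$$n(t)\le e^{-(t-h)}n(h)+\int_h^te^{-(t-s)}\Big(\rho'\sup_{[s-2h,s]}n+Cd\Big)ds .$$

We now use the comparison argument of Halanay (1966). Choose $a\in(0,1)$ with $\rho'e^{2a}\le1-a$, and let $n_0>\sup_{[-h,h]}n$. The function $n_0e^{-a(t-h)}+Cd/(1-\rho')$ satisfies the reverse inequality and exceeds $n$ on $[-h,h]$. Hence $n$ cannot reach it for a first time. Letting $n_0$ decrease to the supremum and using (15) proves (17).

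For small $r_3$, (17) keeps $\epsilon(t;\xi)$ below $r_2/2$, so the argument extends to the whole interval. The input bound follows from Lemma 1 after enlarging $C_2$. ∎

## 4 Stability analysis

Nominal stability is formulated through trajectories, because the value function grows with the size of the network.

**Assumption 4.** For the given $\Delta t\in[0,T]$ there is a set $\mathbb X\supset\mathcal B_\delta$ such that, for all $\xi_0\in\mathbb X$,
$$|\xi^\circ(t;\xi_0)|_b\le Ke^{-\delta t}|\xi_0|_b,\qquad t\ge0.$$
Moreover, $\xi^\circ(t;\xi_0)+\mathcal B_\delta\subset\mathbb X_0$ at all sampling times, which for $\Delta t=0$ means all $t\ge0$.

Using the same $K$ and $\delta$ in all assumptions loses no generality. Let $\epsilon_0=\|p^0-p^*(\xi_0)\|_b$. Under law (S), $\epsilon_k$ denotes the corresponding warm-start error in step $k$, and $\epsilon(t):=\epsilon_k$ on $[t_k,t_{k+1})$. Under law (A), we set
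$$\epsilon(t):=\epsilon(t;\xi(t)),\qquad b(t):=|u^{\rm a}(t)-u^*(0;\xi(t))|_b .$$
The next lemma bounds these errors while the plant moves.

**Lemma 4.** *Let Assumptions 1–3 hold with $\chi$ from Theorem 1. Consider law (A) on an interval $[0,t_e]$ on which $\xi(t)\in\mathbb X_0$. For $\alpha\in[0,1]$, let $X_\alpha=\sup_{[0,t_e]}e^{\alpha t}|\xi(t)|_b$. If $\epsilon_0$ and $\theta$ are below uniform thresholds, then Algorithm 1 is well defined on $[0,t_e]$ and*
$$e^{\alpha t}\epsilon(t)\le C(\epsilon_0+\theta X_\alpha),\qquad e^{\alpha t}b(t)\le C(\epsilon_0+\theta X_\alpha)+KX_\alpha\mathbf 1_{\{t<h\}}.\tag{19}$$

*Proof.* Fix $q_0\ge1$ with $C_2e^{-aq_0}\le1/2$ and put $\ell=q_0\theta\ge h$. Let $\theta$ be so small that $e^\ell\le3/2$. Set $\xi(t)=\xi_0$ for $t<0$, and define
$$m(t)=\operatorname*{ess\,sup}_{[t-2\ell,t]}|d\xi/dt|_b\le C,\qquad Y_\alpha=\operatorname*{ess\,sup}_{[0,t_e]}e^{\alpha t}|d\xi/dt|_b .$$
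For $t\in[k\ell,(k+1)\ell]$, apply Theorem 1 on $[k\ell,t]$ with reference $\xi(k\ell)$ and $d=\ell m(t)$. Changing the reference to $\xi(t)$ by (2) gives
$$\begin{aligned}\epsilon(t)&\le C_2e^{-a(t-k\ell)/\theta}\epsilon(k\ell)+C\theta m(t),\\ b(t)&\le C_2\epsilon(k\ell)+C\theta m(t)+K|\xi(t)|_b\mathbf 1_{\{t<h\}}.\end{aligned}$$
The last term accounts for agents that still apply $0$. In particular,
$$\epsilon((k+1)\ell)\le\tfrac12\epsilon(k\ell)+C\theta m((k+1)\ell).$$
By induction, $\epsilon(k\ell)\le\epsilon_0+C\theta\le r_3$, which justifies every use of Theorem 1.

After multiplication by $e^{\alpha(k+1)\ell}$, the recursion has contraction factor at most $3/4$. This proves (19) with $\theta Y_\alpha$ in place of $\theta X_\alpha$. Finally, $|d\xi/dt|_b\le C(|\xi|_b+b)$ gives $Y_\alpha\le C(X_\alpha+\epsilon_0+\theta Y_\alpha)$. For small $\theta$ we obtain $Y_\alpha\le C(X_\alpha+\epsilon_0)$, and (19) follows. ∎

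**Theorem 2.** *Let $T>0$ and $M$ be arbitrary. Let Assumptions 1–4 hold, with $c,\gamma$ as in (7) and $\chi$ from Theorem 1. There are uniform $r,q_*,\bar\theta,\alpha,C>0$, which in case i) may also depend on $\Delta t$, such that the closed loop is well defined and*
$$|\xi(t)|_b+\epsilon(t)\le Ce^{-\alpha t}\big(|\xi_0|_b+\epsilon_0\big),\qquad t\ge0,\tag{20}$$
*in each of the following cases:*

*i) Assumption 4 holds with $\Delta t>0$, law (S) is used with $\bar q\ge q_*$, and $|\xi_0|_b+\epsilon_0\le r$.*

*ii) Assumption 4 holds with $\Delta t=0$, law (A) is used with $\theta\le\bar\theta$, $\epsilon_0\le r$, and $\xi_0\in\mathbb X$ is arbitrary.*

*Proof.* i) Let $\xi_k=\xi(t_k)$, $G_k=|\xi_k|_b+\epsilon_k$ and $\beta=C_2e^{-a\bar q}$, where $\bar q\ge1$ is so large that $\beta\le1$. While $G_k$ is below a uniform threshold, Theorem 1 with $d=0$ bounds the final iterate error and the input error by $\beta\epsilon_k$. Gronwall's lemma in $|\cdot|_b$ gives
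$$|\xi(t_k+\tau)-x^*(\tau;\xi_k)|_b\le C\beta\epsilon_k,\qquad\tau\in[0,\Delta t].\tag{21}$$
By (2), the map $x^*(\tau;\cdot)$ is $K$-Lipschitz and vanishes at zero. Also, $\epsilon_{k+1}\le\beta\epsilon_k+K|\xi_{k+1}-\xi_k|_b$. Thus, for some $C_3\ge1$,
$$G_{k+1}\le C_3\big(|\xi_k|_b+\beta\epsilon_k\big)\le C_3G_k .$$

Choose $n$ with $C_3Ke^{-\delta n\Delta t}\le1/4$. Choose $r$ so that $C_3^{n+1}r$ is below both $\delta$ and the threshold above. Iterating (21) yields
$$|\xi_n-\xi^\circ(t_n;\xi_0)|_b\le C\beta\sum_{k<n}K^{n-1-k}C_3^kG_0 .$$
Therefore $G_{n+1}\le(\frac14+C_4\beta)G_0$, where $C_4$ does not depend on $\beta$. Choose $q_*$ so that $C_4\beta\le1/4$ for $\bar q\ge q_*$. Then $G_k$ at least halves every $n+1$ steps, and (21) gives (20) between the sampling times.

ii) Define $t_*$ by $Ke^{-\delta t_*}=\delta/(4\varrho)\le1/4$, and let $\xi_n=\xi(nt_*)$. Consider an interval $[0,t_e]$ as in Lemma 4. The nominal vector field $f(\xi,u^*(0;\xi))$ is uniformly Lipschitz on $\mathbb X_0$ in $|\cdot|_b$. If $\xi_n\in\mathbb X$, then Gronwall's lemma, (19) and $h\le\theta$ give
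$$|\xi(nt_*+s)-\xi^\circ(s;\xi_n)|_b\le Ce^{-\alpha nt_*}(\epsilon_0+\theta X_\alpha)\tag{22}$$
for $s\in[0,t_*]$ with $nt_*+s\le t_e$.

First take $\alpha=0$. Since $X_0\le\varrho$, the right-hand side is at most $\delta/2$ for small $r$ and $\bar\theta$. Hence $|\xi_{n+1}|_b\le3\delta/4$, so $\xi_{n+1}\in\mathbb X$. By induction, $\xi(t)+\mathcal B_{\delta/2}\subset\mathbb X_0$ on $[0,t_e]$. The plant has bounded speed, so the interval can always be extended by a fixed length. Thus $t_e$ is arbitrary.

Now take $\alpha=\ln2/t_*\le1$. Then (22) gives
$$2^{n+1}|\xi_{n+1}|_b\le\tfrac12\,2^n|\xi_n|_b+C(\epsilon_0+\theta X_\alpha).$$
Using (22) again between the times $nt_*$, we obtain $X_\alpha\le C(|\xi_0|_b+\epsilon_0+\theta X_\alpha)$. For $C\bar\theta\le1/2$ this yields $X_\alpha\le2C(|\xi_0|_b+\epsilon_0)$, independently of $t_e$. Together with (19), this proves (20). ∎

In case i), any finite $h$ is admissible. With $\theta=h/\chi$, a run needs to last only $(q_*/\chi)h$, which retains the linear dependence on the degree of asynchronism found in [PVG]. In case ii), the choice $\theta=\bar\theta$ requires no knowledge of the schedule, and every schedule with $h\le\chi\bar\theta$ is stabilizing. Computation time is fully accounted for in this case.

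## 5 Analytical validation

We first compare the hypotheses with those of [PVG]. Assumptions 2–4 of that paper require:

- coercivity of the second variation of each agent's local OCP;
- quadratic upper and lower bounds on the optimal value $V$ of (1), and a quadratic decrease of $V$ per MPC step;
- Lipschitz dependence of $(x^*,u^*,\lambda^*)$ on $\xi$ in the supremum norm.

It also uses $u^*(\cdot;0)=0$.

**Proposition 1.** *Fix a network, any $T$, and $\Delta t\in(0,T]$. Suppose these conditions hold near $\xi=0$ and $0\in\operatorname{int}\mathbb U$. Then Assumptions 1, 3 and 4 hold on neighborhoods of the origin, so Theorem 2 i) applies.*

*Proof.* For fixed $T$, the canonical equations turn Lipschitz continuity in the supremum norm into (2). Assumption 4 follows from the inequalities for $V$ and from (2). Assumption 3 ii) holds with $u=0$. Testing the agent-wise coercivity with inputs concentrated on short intervals gives $R\succeq\delta I$ for some $\delta>0$.

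It remains to prove coercivity of $\mathcal Q$. By continuity, it suffices to consider $\xi=0$. The cost of (1), as a function of $(\xi,u)$, is at least $V(\xi)\ge0$ near the interior point $(0,0)$ and vanishes there. Hence $\mathcal Q(w,w)\ge0$ whenever $Ew=0$, for *arbitrary* $x(0)$.

Suppose $\mathcal Q(w,w)=0$, $Ew=0$ and $x(0)=0$. Then $w$ minimizes $\mathcal Q$ on $\ker E$ with free initial state. Its adjoint therefore satisfies $\lambda(0)=0$, and $u=-R^{-1}(S^\top x+B^\top\lambda)$. So $(x,\lambda)$ solves a homogeneous linear differential equation with zero initial value, and $w=0$.

Thus $\mathcal Q$ is positive definite on $\{Ew=0,\ x(0)=0\}$. There it equals $\langle u,Ru\rangle$ plus a weakly continuous form, so it is coercive. ∎

The next result shows that the constants are independent of $T$ and $M$ for a natural class. It requires neither weak coupling nor a decentralized stabilizing feedback.

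**Proposition 2.** *Fix $\Delta t\ge0$. Consider a family of networks that satisfy Assumption 1 i) with common constants and share a finite bound on $\Sigma(\kappa)$ for each $\kappa>0$. Suppose $\mathcal B_{2\delta}\subset\mathbb U$ and, at the origin,*
$$\nabla l=0,\quad\nabla L=0,\quad\nabla^2l\succeq\delta I,\quad\nabla^2L\succeq0,\quad|e^{(A+BF)t}|\le Ke^{-\delta t}\ \ (t\ge0)$$
*for some, possibly dense, matrix $F$ with $|F|\le K$. Then there is $T_0$ such that Assumptions 1, 3 and 4 hold for all members and all $T\ge T_0$, with common constants and with block-maximum balls $\mathbb X,\mathbb X_0$ of common radii. In particular, (20) holds from the cold start $p^0=0$ on a ball $\mathcal B_{r'}$, and no constant depends on $T$ or $M$.*

*Proof.* In this proof, constants depend only on the common data and on $\Delta t$.

*Linearization.* For $\xi=0$, the zero trajectory is stationary with $\lambda=0$. Assumption 3 i) follows there from $\nabla^2l\succeq\delta I$, $P\succeq0$ and $\dot x=Ax+Bu$. For Assumption 3 ii), take $u=Fx$ and $\dot x=(A+BF)x+y$, so that $\|x\|\le K\|y\|/\delta$.

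Consider the system
$$\begin{aligned}&Ew=\eta_1,\quad x(0)=\xi,\qquad S^\top x+Ru+B^\top\lambda+\eta_4=0,\\&-\dot\lambda=Qx+Su+A^\top\lambda+\eta_2,\quad\lambda(T)=Px(T)+\eta_3 .\end{aligned}$$
It is the optimality system of a coercive linear-quadratic problem and has a unique solution $z=\mathcal S(\xi,\eta)$. Assumption 3 bounds $\|w\|_W$. Testing with $Ew'=\lambda$, as in Lemma 2, bounds $\|\lambda\|$. The equations then give $\|z\|_Z\le C(|\xi|+\|\eta\|_U)$.

By (16), the same estimate holds for $\omega^jz$, $\omega^j\xi$ and $\omega^j\eta$ if $\kappa$ is small. Maximizing over $j$ shows that $\mathcal S$ is also uniformly bounded in the corresponding block-maximum norms.

*Nonlinear solution.* The Taylor remainders of the optimality system of (1) obey (9). Banach's theorem in the block-maximum norms gives stationary points $z^*(\xi)$ satisfying (2) on a ball $\mathbb X_0$ of common radius, with $z^*(0)=0$.

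Shrink this ball so that all $(i,\tau)$ are free, and so that the constant (9) and the changes of the matrices in spectral norm are at most a small $\varepsilon$. Then Assumption 3 i) persists by (6), and Assumption 3 ii) persists by a Neumann series. In particular, $z^*(\xi)$ is a strict local minimizer. The weighted estimate also gives
$$\|\omega^jz^*(\xi)-\mathcal S(\omega^j\xi,0)\|_Z\le C(\kappa+\varepsilon)|\omega^j\xi|,\tag{23}$$
where $C$ does not depend on $\kappa$ or $\Sigma$.

*Nominal stability.* Let $l_2$ and $V_T$ be the stage cost and value function of the linear-quadratic problem with $\eta=0$. Along any of its trajectories starting at $y$, we have $|y|^2\le C_s\int_0^sl_2\,d\tau$ for each fixed $s>0$. Thus $C^{-1}|y|^2\le V_T(y)\le C|y|^2$ for $T\ge1$.

By the Hamilton–Jacobi equation, $\partial_TV_T(y)$ equals the Hamiltonian along the optimal trajectory. This Hamiltonian is constant in $\tau$ and bounded in modulus by $C|z(\tau)|^2$. Integrating over $[0,T]$ gives
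$$|\partial_TV_T(y)|\le C|y|^2/T .$$
For $\Delta t=0$, the linear MPC loop therefore satisfies
$$dV_T/dt=-l_2+\partial_TV_T\le-(\delta/2-C/T)|y|^2.$$
For $\Delta t>0$, its successor $y^+$ satisfies $|y^+|\le C|y|$ and
$$V_T(y^+)\le V_{T-\Delta t}(y^+)+\frac{C\Delta t}{T-\Delta t}|y|^2=V_T(y)-\int_0^{\Delta t}l_2\,d\tau+\frac{C\Delta t}{T-\Delta t}|y|^2 .$$
In both cases, $V_T$ is a quadratic Lyapunov function with common constants for all $T\ge T_0$, if $T_0$ is large enough.

By (23) and (16), $y=\omega^j\xi^\circ$ follows this linear loop up to a perturbation of size $C(\kappa+\varepsilon)|y|$ in the vector field or the one-step map. Choose $\kappa$ small, and then the radius of $\mathbb X_0$, so that the decrease of $V_T$ persists. Maximizing over $j$ yields
$$|\xi^\circ(t;\xi_0)|_b\le C\sqrt{\Sigma(\kappa)}\,e^{-t/C}|\xi_0|_b$$
as long as the trajectory stays in $\mathbb X_0$. Assumption 4 follows for a sufficiently small ball $\mathbb X$, after adjusting $K$ and $\delta$. Finally, $p^*(0)=0$, so the cold start has $\epsilon_0\le K|\xi_0|_b$. ∎

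The last result shows that the horizon bound in [PVG] is not an artifact of its proof. Consider two agents with $\{i,j\}=\{1,2\}$ and
$$\dot y_i=u_i+2y_j,\qquad\dot s_i=\tfrac1{10}(s_i+u_i'),\qquad l_i=\tfrac12\big(y_i^2+s_i^2+u_i^2+u_i'^2\big),\tag{24}$$
with $L_i=0$ and $\mathbb U_i=[-1,1]^2$.

**Proposition 3.** *For (24), centralized MPC is not asymptotically stabilizing if $T\le5$. If $T\ge5$, the solution for $\xi=0$ is an unstable fixed point of SBDP, even under synchronous execution. This remains true with the proximal regularization of states and inputs suggested in [PVG], for every common weight $\gamma'\ge0$. In contrast, Theorem 2 applies for all sufficiently large $T$.*

*Proof.* Near the origin the constraints are inactive. The Riccati equation of $s_i$, in the time to go, is $\Pi'=1+\Pi/5-\Pi^2/100\le2$ with $\Pi(0)=0$. For $T\le5$ we get $\Pi\le10$. Along optimal trajectories $\dot s_i=(1/10-\Pi/100)s_i$, so $|s_i|$ never decreases.

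Let $T\ge5$. For iterates that agree for both agents and have zero $s$-components, one regularized SBDP step is
$$\dot y^+=u^++2y,\qquad-\dot\lambda^+=(1+\gamma')y^+-\gamma'y+2\lambda,\qquad\lambda^+=\gamma'u-(1+\gamma')u^+,$$
with $y^+(0)=\lambda^+(T)=0$.

On the complex unit circle, $T|\sin\phi|\ge5\sin1>\pi+1$. By Rouché's theorem, the equation $T\sin\phi=\mathrm i(\pi-\phi)$ has a root with $0<|\phi|<1$. Put $\vartheta=\mathrm i\cos\phi$, so that $0<|\vartheta|\le\cosh1<2$, and define
$$y(\tau)=\sinh(\tau\sin\phi),\qquad u=\dot y-\vartheta y,\qquad\lambda=-(1+\gamma'-\gamma'\vartheta/2)\,u .$$
Then $\ddot y=(1+\vartheta^2)y$, hence $\dot u=y-\vartheta u$. Moreover $y(0)=0$ and
$$u(T)=-\sin\phi\cos\phi-\vartheta\,\mathrm i\sin\phi=0.$$
Thus $(y,u,\lambda)$ is an eigenfunction of the step with eigenvalue $2/\vartheta$, whose modulus exceeds one. Arbitrarily small multiples of its real or imaginary part therefore leave a fixed neighborhood of the solution.

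The last claim follows from Proposition 2, since (24) is fully actuated. ∎

## 6 Conclusions

With a virtual input, a proximal term and a relaxation on local clocks, asynchronous sensitivity-based DMPC is exponentially stable without a bound on the horizon or the coupling strength. Common sampling instants and repeated iterations per measurement are not needed when the information in the network is sufficiently recent. For uniformly stabilizable networks of subexponential growth with positive definite costs, the guarantees are independent of the horizon and of the number of agents.

As in [PVG], the local OCPs are solved exactly and the initial guess must be close to the centralized solution. The constants have not been optimized, and the scheme has not been tested experimentally. State constraints remain open.

## References

Bertsekas, D.P., Tsitsiklis, J.N., 1989. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall.

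Bestler, A., Graichen, K., 2019. Distributed model predictive control for continuous-time nonlinear systems based on suboptimal ADMM. *Optim. Control Appl. Methods* 40. arXiv:1706.09599.

Combes, J.M., Thomas, L., 1973. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* 34.

Halanay, A., 1966. *Differential Equations: Stability, Oscillations, Time Lags.* Academic Press.

Hours, J.-H., Jones, C.N., 2016. A parametric nonconvex decomposition algorithm for real-time and distributed NMPC. *IEEE Trans. Autom. Control* 61.

Liao-McPherson, D., Nicotra, M.M., Kolmanovsky, I., 2020. Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica* 117. arXiv:1903.02605.

Mao, Y., Szmuk, M., Açıkmeşe, B., 2016. Successive convexification of non-convex optimal control problems and its convergence properties. *Proc. IEEE CDC.*

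Pierer von Esch, M., Völz, A., Graichen, K., 2024. Sensitivity-based distributed model predictive control for nonlinear systems under inexact optimization. arXiv:2406.03134.

Pierer von Esch, M., Völz, A., Graichen, K., 2025. Enforcing convergence in sensitivity-based distributed programming via transformed primal-dual updates. arXiv:2509.15938.

[PVG] Pierer von Esch, M., Völz, A., Graichen, K., 2026. Asynchronous sensitivity-based distributed NMPC. arXiv:2607.03412.

Robinson, S.M., 1980. Strongly regular generalized equations. *Math. Oper. Res.* 5.

Rockafellar, R.T., 1976. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1.

Scheu, H., Marquardt, W., 2011. Sensitivity-based coordination in distributed model predictive control. *J. Process Control* 21.

Shin, S., Anitescu, M., Zavala, V.M., 2022. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32. arXiv:2101.03067.

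Shin, S., Lin, Y., Qu, G., Wierman, A., Anitescu, M., 2023. Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM J. Control Optim.* 61. arXiv:2204.05551.

Stomberg, G., Engelmann, A., Diehl, M., Faulwasser, T., 2025. Decentralized real-time iterations for distributed NMPC. *IEEE Trans. Autom. Control.* arXiv:2401.14898.

Subramanyam, A., Kim, Y., Schanen, M., Pacaud, F., Anitescu, M., 2021. A globally convergent distributed Jacobi scheme for block-structured nonconvex constrained optimization problems. arXiv:2112.09027.

Zanelli, A., Tran-Dinh, Q., Diehl, M., 2021. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica* 134.
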